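# A square-root speedup of the fast gradient method on nested convex problems with dense data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On problems defined by one dense matrix, accelerated coordinate descent can outperform the Fast Gradient Method (FGM) by the square root of the dimension. Once a second matrix is nested in the objective, a coordinate step requires a full matrix-vector product. We show that the gain nevertheless survives. Let the objective be computed by a circuit with $N$ nodes and $M$ coefficients, whose gates are smooth, convex, nondecreasing, 1-Lipschitz scalar functions joined by nonnegative weights. We minimize it to accuracy $\epsilon$ in $\tilde O(M+\sqrt{MN}\,R\sqrt{L/\epsilon})$ expected operations, where FGM needs $O(MR\sqrt{L/\epsilon})$. Here $R$ is the distance to a solution, and $L$ is the chain-rule Lipschitz constant of the gradient, computed from the absolute values of the weights. The overhead is only logarithmic in the depth. For gates with several arguments, such as soft maxima, we prove a similar bound with a coarser chain-rule constant and an extra factor equal to the depth.

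**Keywords:** convex optimization, nested structure, coordinate descent, smoothing, variance reduction, complexity bounds

## 1 Introduction

**Motivation.** Nesterov and Stich [20] study objectives $F(Ax,x)$, where $A$ is dense and $F$ is simple. A coordinate step changes $Ax$ by a multiple of one column, so it is $n$ times cheaper than a gradient step. As a result, the bound for their Accelerated Coordinate Descent Method (ACDM) is never worse than that of FGM. For positive matrices with comparable entries it is $\sqrt n$ times better.

This model contains exactly one matrix. Let us add another one:

$$f(x)=\sum_{j=1}^n\phi\Big(\big(B\,\phi(Ax)\big)^{(j)}\Big).\tag{1.1}$$

Here $A$ and $B\ge0$ are dense $n\times n$ matrices, and the convex nondecreasing function $\phi$ acts entrywise. Now a coordinate step changes all of $\phi(Ax)$ nonlinearly, and the product with $B$ has to be computed again. The same happens in input convex neural networks [2] and in smoothed dynamic programming [16], where many matrices are nested. Is the square-root gain peculiar to depth one?

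We show that it is not. For scalar gates, the method of this paper needs

$$\tilde O\Big(M+\sqrt{MN}\cdot R\sqrt{L/\epsilon}\Big)\tag{1.2}$$

expected operations at any depth (Theorem 1). Consider, for example, a stack of dense $n\times n$ layers, all but the first nonnegative. Up to logarithms, (1.2) is never worse than the worst-case bound of FGM for the given weights. If the first layer is nonnegative too, the main term is $\sqrt n$ times smaller (Proposition 1).

The method updates every node by looking at only one or two of its neighbors. The resulting values are biased, since the errors pass through nonlinear gates. However, they are the *exact* values of a circuit with shifted constant terms. These shifts form a martingale, and the output is jointly convex in the variables and the shifts. Moreover, with two samples per scalar gate, the variances of all shifts sum to a quantity that does not grow with the depth.

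**Earlier work.** For coordinate Lipschitz constants $L_i$, accelerated coordinate descent needs $O(R\sqrt{n\sum_iL_i/\epsilon})$ steps [12]. This was improved to $O(R\sum_i\sqrt{L_i/\epsilon})$ in [1, 20]. For problems with one matrix, running times of type (1.2) were obtained by variance reduction in [4, 5, 6]. These are the closest results to ours, and they rely on the bilinear form of the coupling.

For nested convex functions, Zhang and Lan [22] obtain optimal numbers of calls to the oracles of the layers. With exact oracles, each round of calls costs $O(M)$. Variance reduction for compositions of finite sums [14] gives bounds with higher powers of the condition number. We know of no earlier bound of type (1.2), even for (1.1).

Several of our tools are borrowed. Neighbor sampling with control variates is used in training graph networks [7, 8]. Our forward rule is a recursive estimator in the sense of [21], as used for value iteration in [9], and our backward rule is anchored as in [10]. The summation of variances is related to the total variance argument of [3]. Identities (2.6) and (4.6) are forms of the performance difference lemma [11]. Querying at averaged points comes from [19], and it was combined with recursive estimators in [13]. The outer loop is the method of Monteiro and Svaiter [17], used in the manner of [15].

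**Contents.** Section 2 describes the model and states the main theorem. In Section 3 we analyze the method, assuming three properties of its sampling rules. These rules are constructed in Section 4. Section 5 treats dense layers and nested smoothing.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^{(i)}$ for the entries of $x$, and $\mathbf 1$ for the vector of ones. Absolute values and inequalities of vectors are entrywise. The symbol $\tilde O$ hides powers of $\ln N$. We count operations on real numbers. Reading a coefficient or generating a uniform random number costs $O(1)$. Hence a finite distribution can be sampled in time $O(1)$ after linear preprocessing, by the alias method.

## 2 Convex circuits

### 2.1 The model and the main result

A *circuit* has variables $x\in\mathbb R^n$ and gates $k=1,\dots,m$. Gate $k$ has its own finite set $I_k$ of arguments. The gates are evaluated in order:

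$$s_a=b_a+\langle c_a,x\rangle+\sum_{j<k}w_{aj}z_j\quad(a\in I_k),\qquad z_k=\phi_k(s_{[k]}),\qquad f(x)=z_m,\tag{2.1}$$

where $s_{[k]}=(s_a)_{a\in I_k}$. The vectors $c_a$ are arbitrary, and $w_{aj}\ge0$. Each $\phi_k$ is convex and differentiable, and for some $\gamma_k>0$ it satisfies

$$\nabla\phi_k\ge0,\qquad\|\nabla\phi_k\|_1\le1,\qquad\|\nabla\phi_k(s)-\nabla\phi_k(s')\|_1\le\gamma_k\|s-s'\|_\infty.\tag{2.2}$$

Its value and gradient cost $O(|I_k|)$ operations. The identity is an admissible gate with arbitrarily small $\gamma_k$, so weighted sums are allowed.

Put $N=n+\sum_k|I_k|$. Let $M$ be $N$ plus the number of nonzero coefficients $c_a^{(i)}$ and $w_{aj}$. The *depth* $d$ is the largest number of gates on a directed path. We assume that every variable and every gate lies on a path from a variable to gate $m$.

Our problem is

$$\min_x\ \{F(x)=f(x)+\Psi(x)\},$$

where $\Psi$ is a proper closed convex function whose proximal mappings cost $O(N)$. We use two bounds for the Lipschitz constant of $\nabla f$. For any circuit, define

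$$G_k=\max_{a\in I_k}\Big\{\|c_a\|+\sum_jw_{aj}G_j\Big\},\qquad\Lambda_k=\gamma_kG_k^2+\max_{a\in I_k}\sum_jw_{aj}\Lambda_j.\tag{2.3}$$

A circuit is *scalar* if each gate has one argument, which we then index by the gate itself. For scalar circuits, put $\bar u_m=1$ and

$$J_k=|c_k|+\sum_jw_{kj}J_j,\qquad\bar u_j=\sum_kw_{kj}\bar u_k\ \ (j<m),\qquad H=\sum_k\gamma_k\bar u_kJ_kJ_k^T.\tag{2.4}$$

Since $\|J_k\|\le G_k$, we have $\lambda_{\max}(H)\le\sum_k\gamma_k\bar u_kG_k^2=\Lambda_m$.

**Theorem 1.** *Choose $L$ and $\omega$ in one of the following ways.*

*(a) The circuit is scalar, $L\ge\lambda_{\max}(H)$, and $\omega=48(1+\log_2d)^2$.*

*(b) The circuit is arbitrary, $L\ge\Lambda_m$, and $\omega=32d^2\ln(2N)$.*

*Then, with probability one, the points generated by method (3.7) below satisfy*

$$F(x_t)-F(x)\le\frac{2\omega N}{M}\cdot\frac{L\|x_0-x\|^2}{t^2},\qquad x\in\operatorname{dom}\Psi,\quad t\ge1.$$

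*The preprocessing and each iteration take $O(M\ln N)$ expected operations. In particular, if a minimizer lies within distance $R$ of $x_0$, the expected cost of an $\epsilon$-solution is*

$$O\Big(\big(M+\sqrt{\omega MN}\cdot R\sqrt{L/\epsilon}\,\big)\ln N\Big).$$

### 2.2 Shifted circuits

Replace each $b_a$ in (2.1) by $b_a+\xi_a$, and denote the output by $\Phi(y)$, where $y=(x,\xi)$. Thus $f(x)=\Phi(x,0)$. At a point $y$, define

$$\theta_{[k]}=\nabla\phi_k(s_{[k]}),\qquad p_{[k]}=u_k\theta_{[k]},\qquad u_m=1,\qquad u_j=\sum_aw_{aj}p_a\ \ (j<m).\tag{2.5}$$

All these numbers are nonnegative, and they can be computed in $O(M)$ operations. By the chain rule, $\nabla_\xi\Phi=p$ and $\nabla_x\Phi=\sum_ap_ac_a$. Denote

$$D(y',y)=\Phi(y')-\Phi(y)-\langle\nabla\Phi(y),y'-y\rangle.$$

Quantities computed at $y'$ carry a prime.

**Lemma 1.** *Function $\Phi$ is convex, and*

$$D(y',y)=\sum_ku_k\Big[\phi_k(s'_{[k]})-\phi_k(s_{[k]})-\langle\theta_{[k]},s'_{[k]}-s_{[k]}\rangle\Big].\tag{2.6}$$

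**Proof.** Let $\Delta$ denote the change from $y$ to $y'$. The right-hand side equals $\sum_ku_k\Delta z_k-\sum_ap_a\Delta s_a$. By (2.1) and (2.5),

$$\sum_ap_a\Delta s_a=\langle\nabla\Phi(y),\Delta y\rangle+\sum_{j<m}u_j\Delta z_j.$$

This gives (2.6). Consequently $D\ge0$, so $\Phi$ is convex. □

A *state* is an array $(x,s,z)$ with $z_k=\phi_k(s_{[k]})$ for all $k$. Every state is the exact evaluation of the shifted circuit at the point $y=(x,\xi)$ with

$$\xi_a=s_a-b_a-\langle c_a,x\rangle-\sum_jw_{aj}z_j.$$

We identify the state with this point. The method stores states and never computes $\xi$.

## 3 The method

### 3.1 Requirements on the sampling rules

We need two randomized procedures. Each costs $O(N)$, uses fresh randomness, and has finitely many outcomes.

- $\mathrm{Move}(h)$ replaces $x$ by $x+h$ and updates the state.
- $\mathrm{Grad}$ estimates $\nabla_x\Phi(y)$ at the current state. It may use the quantities (2.5) at an *anchor* $y_0=(x_0,0)$.

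In Section 4 we construct them, together with a seminorm $\|\cdot\|_\circ$, so that the following properties hold with $L$ and $\omega$ from Theorem 1.

**(P1)** For all $y,y'$,
$$D(y',y)\le\tfrac12\big(\sqrt L\|x'-x\|+\|\xi'-\xi\|_\circ\big)^2\le L\|x'-x\|^2+\|\xi'-\xi\|_\circ^2.$$

**(P2)** Let $y_{t+1}$ be obtained from $y_t$ by $\mathrm{Move}(h_t)$, where $h_t$ may depend on all earlier randomness. Then $\xi_{t+1}-\xi_t$ has zero mean given this randomness, and for $r\le t$,
$$E\|\xi_t-\xi_r\|_\circ^2\le\omega L\sum_{\tau=r}^{t-1}E\|h_\tau\|^2.$$

**(P3)** The output $\hat g$ of Grad has mean $\nabla_x\Phi(y)$, and for every point $y'$,
$$E\|\hat g-\nabla_x\Phi(y)\|^2\le\omega L\,\big[D(y,y')+D(y_0,y')\big].$$

By (P1), $\nabla f$ is $L$-Lipschitz. From now on,

$$\lambda=\frac{\omega LN}{M},\qquad\delta=\frac1{2000},\qquad\alpha=\frac{\delta N}{M},\qquad T=\lceil3/\alpha\rceil.$$

Note that $\alpha\omega L/\lambda=\delta$ and $\alpha T\le4$.

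### 3.2 One epoch

Let $\psi$ be closed and $\lambda$-strongly convex, with proximal mappings of cost $O(N)$. Put $\bar F=f+\psi$, and let $\hat x$ be its minimizer.

> **Procedure Epoch$(x_0)$**  (3.1)
>
> **1.** Compute (2.1) and (2.5) at the anchor $y_0=(x_0,0)$. Set $v_0=x_0$.
>
> **2.** For $t=0,\dots,T-1$:
>
> a) Call Grad at $y_t$ to get $\hat g_t$.
>
> b) Compute $v_{t+1}=\arg\min_v\big\{\alpha\langle\hat g_t,v\rangle+\alpha\psi(v)+\frac{(1-\alpha)\lambda}2\|v-v_t\|^2\big\}$.
>
> c) Set $h_t=\alpha(v_{t+1}-x_t)$ and call $\mathrm{Move}(h_t)$ to get $y_{t+1}$.
>
> **3.** Return $x_T$.

An epoch costs $O(M+TN)=O(M)$ operations.

**Lemma 2.** *For $x_0\in\operatorname{dom}\psi$, we have $E\bar F(x_T)-\bar F(\hat x)\le\frac12\big(\bar F(x_0)-\bar F(\hat x)\big)$.*

**Proof.** Let $\hat y=(\hat x,0)$ and

$$e(y)=\Phi(y)-\langle\nabla_\xi\Phi(\hat y),\xi\rangle+\psi(x)-\bar F(\hat x).$$

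Since $-\nabla f(\hat x)\in\partial\psi(\hat x)$,

$$e(y)\ge D(y,\hat y)+\tfrac\lambda2\|x-\hat x\|^2\ge0.\tag{3.2}$$

Denote $r_t=\|v_t-\hat x\|$, $V_t=E[e(y_t)+\frac\lambda2r_t^2]$, and $\bar V=\max_{t\le T}V_t$. By (3.2),

$$E\|h_t\|^2\le2\alpha^2E\big[r_{t+1}^2+\|x_t-\hat x\|^2\big]\le8\alpha^2\bar V/\lambda.$$

Put $g_t=\nabla_x\Phi(y_t)$ and $\zeta_t=\hat g_t-g_t$. Using (P2), and (P3) with $y'=\hat y$, we obtain

$$\omega L\,E\|h_t\|^2\le8\alpha\delta\bar V,\qquad E\|\xi_t\|_\circ^2\le32\delta\bar V,\qquad\frac{\alpha^2}\lambda E\|\zeta_t\|^2\le2\alpha\delta\bar V.\tag{3.3}$$

The function minimized in step b) is $\lambda$-strongly convex. Therefore,

$$\alpha\langle\hat g_t,v_{t+1}-\hat x\rangle+\alpha\psi(v_{t+1})+\tfrac{(1-\alpha)\lambda}2\|v_{t+1}-v_t\|^2+\tfrac\lambda2r_{t+1}^2\le\alpha\psi(\hat x)+\tfrac{(1-\alpha)\lambda}2r_t^2.$$

We have $E\langle\zeta_t,v_t-\hat x\rangle=0$. Since $\alpha\le\frac12$, we also have

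$$-\alpha\langle\zeta_t,v_{t+1}-v_t\rangle\le\tfrac{(1-\alpha)\lambda}2\|v_{t+1}-v_t\|^2+\tfrac{\alpha^2}\lambda\|\zeta_t\|^2.$$

Hence

$$E\big[\alpha\langle g_t,v_{t+1}-\hat x\rangle+\alpha\psi(v_{t+1})+\tfrac\lambda2r_{t+1}^2\big]\le\alpha\psi(\hat x)+\tfrac{(1-\alpha)\lambda}2Er_t^2+2\alpha\delta\bar V.\tag{3.4}$$

Next, (P1) and (P2) give

$$E\Phi(y_{t+1})\le E\big[\Phi(y_t)+\langle g_t,h_t\rangle+2\omega L\|h_t\|^2\big],\qquad E\Phi(\hat x,\xi_t)\le f(\hat x)+E\|\xi_t\|_\circ^2.$$

By convexity, $\langle g_t,\hat x-x_t\rangle\le\Phi(\hat x,\xi_t)-\Phi(y_t)$. Together with (3.3), this yields

$$E\Phi(y_{t+1})\le(1-\alpha)E\Phi(y_t)+\alpha f(\hat x)+\alpha E\langle g_t,v_{t+1}-\hat x\rangle+48\alpha\delta\bar V.\tag{3.5}$$

Add (3.4) and (3.5). Since $\psi(x_{t+1})\le(1-\alpha)\psi(x_t)+\alpha\psi(v_{t+1})$ and $E\xi_t=0$ for all $t$, we get

$$V_{t+1}\le(1-\alpha)V_t+50\alpha\delta\bar V=(1-\alpha)V_t+\alpha\bar V/40.$$

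It follows that $\bar V=V_0$. As $(1-\alpha)^T\le\exp(-3)\le\frac1{20}$, we conclude that $V_T\le\frac3{40}V_0$.

It remains to remove the shift. Apply (P1) at $y_T$ with the displacements $(0,\pm\xi_T)$ and add the two inequalities:

$$e(x_T,0)+e(x_T,2\xi_T)\le2e(y_T)+2\|\xi_T\|_\circ^2.$$

The first term on the left equals $\bar F(x_T)-\bar F(\hat x)$, and the second is nonnegative. Thus

$$E\bar F(x_T)-\bar F(\hat x)\le\big(\tfrac3{20}+64\delta\big)V_0\le\tfrac14V_0.$$

Finally, $V_0\le2(\bar F(x_0)-\bar F(\hat x))$ by (3.2). □

### 3.3 Acceleration

For a given $\psi$, define

$$\mathcal T(x)=\arg\min_v\big\{\langle\nabla f(x),v\rangle+\psi(v)+\tfrac L2\|v-x\|^2\big\},$$

$$\varrho(x)=\nabla f(\mathcal T(x))-\nabla f(x)-L(\mathcal T(x)-x).$$

Both cost $O(M)$, and $\varrho(x)\in\partial\bar F(\mathcal T(x))$. The standard inequality for a proximal gradient step reads

$$\bar F(\mathcal T(x))-\bar F(\hat x)+\tfrac L2\|\mathcal T(x)-\hat x\|^2\le\tfrac L2\|x-\hat x\|^2.\tag{3.6}$$

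> **Accelerated method**  (3.7)
>
> **1.** Choose $x_0\in\operatorname{dom}\Psi$. Set $v_0=x_0$ and $B_0=0$.
>
> **2.** For $t\ge0$:
>
> a) Find $\beta>0$ with $\lambda\beta^2=B_t+\beta$. Set $B_{t+1}=B_t+\beta$, $\ \bar x=(B_tx_t+\beta v_t)/B_{t+1}$, and $\psi=\Psi+\frac\lambda2\|\cdot-\bar x\|^2$.
>
> b) Set $\tilde x=\mathcal T(\bar x)$. While $\|\varrho(\tilde x)\|>\lambda\|\mathcal T(\tilde x)-\bar x\|$, replace $\tilde x$ by Epoch$(\tilde x)$.
>
> c) Set $x_{t+1}=\mathcal T(\tilde x)$, $\ g=\varrho(\tilde x)-\lambda(x_{t+1}-\bar x)$, and $v_{t+1}=v_t-\beta g$.

**Proof of Theorem 1, given (P1)–(P3).** We first bound the cost of step b). Let $r=\|\bar x-\hat x\|$. If $r=0$, the loop stops at once, so assume $r>0$.

By (3.6), $\|\mathcal T(\tilde x)-\hat x\|\le\|\tilde x-\hat x\|$. Therefore

$$\|\varrho(\tilde x)\|\le4L\|\tilde x-\hat x\|,\qquad\|\mathcal T(\tilde x)-\bar x\|\ge r-\|\tilde x-\hat x\|.$$

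Thus the loop stops whenever $\|\tilde x-\hat x\|\le r/(1+4L/\lambda)$.

The initial residual in $\bar F$ is at most $\frac L2r^2$, again by (3.6). If $\ell$ epochs are run regardless of the test, Lemma 2 gives $E\|\tilde x-\hat x\|^2\le2^{-\ell}(L/\lambda)r^2$. By Markov's inequality, the loop needs more than $\ell$ epochs with probability at most $2^{-\ell}(1+4L/\lambda)^3$. Since $L/\lambda\le M/N\le N+1$, the expected number of epochs is $O(\ln N)$.

In step c) we have $g\in\partial F(x_{t+1})$. The stopping condition is equivalent to $\langle g,x_{t+1}-\bar x\rangle\le-\frac1{2\lambda}\|g\|^2$. Hence, for any $x\in\operatorname{dom}\Psi$,

$$\begin{aligned}B_{t+1}\big(F(x_{t+1})-F(x)\big)-B_t\big(F(x_t)-F(x)\big)&\le B_{t+1}\langle g,x_{t+1}-\bar x\rangle+\beta\langle g,v_t-x\rangle\\&\le-\tfrac12\beta^2\|g\|^2+\beta\langle g,v_t-x\rangle\\&=\tfrac12\|v_t-x\|^2-\tfrac12\|v_{t+1}-x\|^2.\end{aligned}$$

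Summing gives $F(x_t)-F(x)\le\|x_0-x\|^2/(2B_t)$. Finally,

$$\sqrt{B_{t+1}}-\sqrt{B_t}\ge\frac{\beta}{2\sqrt{B_{t+1}}}=\frac1{2\sqrt\lambda},$$

so $B_t\ge t^2/(4\lambda)$. The preprocessing is described in the next section. □

## 4 Sampling rules

### 4.1 Scalar circuits

We call both variables and gates *nodes*. For a variable $i$, put $z_i=x^{(i)}$, $w_{ki}=c_k^{(i)}$, and $u_i=\sum_kw_{ki}p_k$. Thus $u_i$ is the $i$th entry of $\nabla_x\Phi$. In this subsection, $i$ runs over variables, $k$ over gates, and $j$ over all nodes.

**Probabilities.** Multiplication by $H$ takes one forward and one backward pass, so it costs $O(M)$. Let $r=\lceil\log_2(2n)\rceil$ and compute

$$\sigma=\sum_{t=0}^{r-1}\Big(\frac H{2L}\Big)^t\mathbf 1>0.$$

We have $\|(H/2L)^r\mathbf 1\|\le2^{-r}\sqrt n\le1$. Hence $H\sigma\le2L\sigma$.

If $L$ is not given, we can take $L=\|H^r\mathbf 1\|^{1/r}$. This number lies between $\lambda_{\max}(H)$ and $2\lambda_{\max}(H)$, because $H$ has a nonnegative leading eigenvector.

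Set $\sigma_i=\sigma^{(i)}$ for variables and $\sigma_k=\langle J_k,\sigma\rangle$ for gates. By (2.4), $\sigma_k=\sum_j|w_{kj}|\sigma_j$. Therefore the numbers

$$P_{kj}=|w_{kj}|\sigma_j/\sigma_k$$

are the transition probabilities of a walk, which descends through at most $d$ gates and stops at a variable. Define

$$\nu_k=\gamma_k\bar u_k\sigma_k^2,\qquad\nu_i=0,\qquad\pi_j=\nu_j+\sum_k\pi_kP_{kj}.\tag{4.1}$$

Equivalently, $\pi_j=\sum_k\nu_k\Pr(\text{the walk from }k\text{ visits }j)$. The walk from $k$ stops at $i$ with probability $J_k^{(i)}\sigma_i/\sigma_k$. Consequently,

$$\pi_i=\sigma_i(H\sigma)^{(i)}\le2L\sigma_i^2.\tag{4.2}$$

We also use the reversed probabilities $Q_{jk}=\pi_kP_{kj}/\pi_j$. With $\rho_j=\nu_j/\pi_j$, they satisfy

$$\sum_kQ_{jk}=1-\rho_j,\qquad\sum_j\pi_jQ_{jk}=\pi_k.\tag{4.3}$$

All these numbers and their sampling tables cost $O(M\ln N)$ operations.

**The seminorm.** Let $X_0=k,X_1,\dots,X_\tau$ be the gates visited by the walk from $k$, and let $E_k$ denote expectation over this walk. Put

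$$\mathcal M_k(\xi)=E_k\max_{0\le r\le\tau}\Big(\sum_{t=0}^r\frac{\xi_{X_t}}{\sigma_{X_t}}\Big)^2,\qquad\|\xi\|_\circ^2=\sum_k\nu_k\mathcal M_k(\xi).$$

**Lemma 3.** *Property (P1) holds.*

**Proof.** If only $x$ changes, induction gives $|\Delta s_k|\le\langle J_k,|\Delta x|\rangle$.

Suppose that only $\xi$ changes. Then $\Delta z_k=\vartheta_k\Delta s_k$ with some $\vartheta_k\in[0,1]$. Unrolling (2.1), we get

$$\frac{\Delta s_k}{\sigma_k}=E_k\sum_{t=0}^\tau\vartheta_{X_1}\cdots\vartheta_{X_t}\frac{\Delta\xi_{X_t}}{\sigma_{X_t}}.$$

The products start from one, are nonnegative, and do not increase. By Abel summation, the inner sum is a convex combination of the partial sums of $\Delta\xi_{X_t}/\sigma_{X_t}$. Hence $|\Delta s_k|\le\sigma_k\mathcal M_k(\Delta\xi)^{1/2}$.

In general, $|\Delta s_k|$ is at most the sum of these two bounds. By Lemma 1 and $u_k\le\bar u_k$, we have $D(y',y)\le\frac12\sum_k\gamma_k\bar u_k(\Delta s_k)^2$. The claim follows from Minkowski's inequality and $\langle H|\Delta x|,|\Delta x|\rangle\le L\|\Delta x\|^2$. □

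**Procedure Move$(h)$.** Set $\Delta z_i=h^{(i)}$. For $k=1,\dots,m$, draw two independent nodes $j,j'$ from the distribution $P_{k\cdot}$, and set

$$\Delta s_k=\frac12\Big(\frac{w_{kj}\Delta z_j}{P_{kj}}+\frac{w_{kj'}\Delta z_{j'}}{P_{kj'}}\Big),\qquad\Delta z_k=\phi_k(s_k+\Delta s_k)-z_k.$$

Add these increments to the state.

**Lemma 4.** *Property (P2) holds for any $\omega\ge2(1+\log_2d)^2$.*

**Proof.** We have $\Delta\xi_k=\Delta s_k-\sum_jw_{kj}\Delta z_j$. This has zero mean given everything that precedes the draws at gate $k$.

Condition on that information. Then $\Delta s_k/\sigma_k$ is the average of two independent copies of a random variable $Y$ with $EY^2=\sum_jP_{kj}(\Delta z_j/\sigma_j)^2$. Therefore

$$E(\Delta\xi_k/\sigma_k)^2=\tfrac12\operatorname{Var}Y,\qquad E(\Delta s_k/\sigma_k)^2=EY^2-\tfrac12\operatorname{Var}Y.$$

The variance cancels in the sum of these two expressions, which is the reason for drawing two samples. Since $|\Delta z_k|\le|\Delta s_k|$, taking full expectations gives

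$$E(\Delta\xi_k/\sigma_k)^2\le\sum_jP_{kj}E(\Delta z_j/\sigma_j)^2-E(\Delta z_k/\sigma_k)^2.$$

Multiply by $\pi_k$ and sum over the gates. By (4.1), the term $E(\Delta z_k/\sigma_k)^2$ of each gate gets the coefficient $-\nu_k\le0$. Hence, by (4.2),

$$\sum_k\pi_kE(\Delta\xi_k/\sigma_k)^2\le\sum_i\pi_iE(h^{(i)}/\sigma_i)^2\le2L\,E\|h\|^2.\tag{4.4}$$

Now let $\eta_k=(\xi_t-\xi_r)_k/\sigma_k$. The increments $\Delta\xi_k$, ordered first by move and then by gate, are martingale differences. Thus the variables $\eta_k$ are mutually orthogonal, and (4.4) gives

$$\sum_k\pi_kE\eta_k^2\le2L\sum_{l=r}^{t-1}E\|h_l\|^2.$$

Fix a path of at most $d$ gates, and put $\ell=1+\lfloor\log_2d\rfloor$. We use the Rademacher–Menshov argument. Every initial segment of the path is a disjoint union of at most $\ell$ dyadic blocks. So the square of every partial sum of the $\eta_k$ is at most $\ell$ times the sum of the squares of all dyadic block sums. Each gate belongs to at most $\ell$ blocks. By orthogonality, the expected maximum of the squared partial sums is at most $\ell^2\sum_{k\in\text{path}}E\eta_k^2$.

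Averaging over the walks with weights $\nu_k$, we obtain $E\|\xi_t-\xi_r\|_\circ^2\le\ell^2\sum_k\pi_kE\eta_k^2$. □

**Procedure Grad.** Introduce the scaled multipliers $U_j=\sigma_ju_j/\pi_j$ and $q_k=\theta_kU_k$. By (2.5),

$$U_j=\sum_kQ_{jk}\operatorname{sgn}(w_{kj})\,q_k$$

for every node other than gate $m$, while $U_m$ is constant. A superscript $0$ refers to the anchor.

Process the gates in reverse order, and then the variables. At node $j$, choose gate $k$ with probability $Q_{jk}$ and set $\hat U_j=\operatorname{sgn}(w_{kj})\hat q_k$. With the remaining probability $\rho_j$, set $\hat U_j=0$. If $j$ is a gate, put

$$\hat q_j=\theta_j\hat U_j+(\theta_j-\theta_j^0)U_j^0.$$

Return the vector with entries $\hat g^{(i)}=u_i^0+\pi_i\hat U_i/\sigma_i$.

**Lemma 5.** *Property (P3) holds for any $\omega\ge48$.*

**Proof.** The draw at $j$ is independent of all values $\hat q_k$ computed before it. By induction, $E\hat U_j=U_j-U_j^0$ and $E\hat q_k=q_k-q_k^0$. Thus $\hat g$ is unbiased.

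For a vector $q$ indexed by gates, let $\mathcal V_j(q)$ be the variance of the random variable equal to $\operatorname{sgn}(w_{kj})q_k$ with probability $Q_{jk}$, and to zero with probability $\rho_j$. Then $\mathcal E(q)=\sum_j\pi_j\mathcal V_j(q)$ is a positive semidefinite quadratic form. The law of total variance gives

$$\operatorname{Var}\hat U_j=\mathcal V_j(q-q^0)+\sum_kQ_{jk}\theta_k^2\operatorname{Var}\hat U_k.$$

Multiply by $\pi_j$ and sum over all nodes. By (4.3) and $\theta_k^2\le1$, we get $\sum_i\pi_i\operatorname{Var}\hat U_i\le\mathcal E(q-q^0)$. Hence, by (4.2),

$$E\|\hat g-\nabla_x\Phi(y)\|^2\le2L\,\mathcal E(q-q^0)\le4L\big[\mathcal E(q-q')+\mathcal E(q^0-q')\big].$$

It remains to show that any two points $y,y'$ satisfy

$$\mathcal E(q-q')\le12D(y,y').\tag{4.5}$$

Write $\Delta q=q-q'$ and $\Delta U=U-U'$. Then $\Delta q_k=\theta_k\Delta U_k+\eta_k$, where $\eta_k=(\theta_k-\theta_k')U_k'$. The random variable defining $\mathcal V_j(\Delta q)$ has mean $\Delta U_j$ and vanishes with probability at least $\rho_j$. Therefore $\mathcal V_j(\Delta q)\ge\rho_j(\Delta U_j)^2$. Using (4.3) and $0<\rho_k\le1$, we obtain

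$$\begin{aligned}\mathcal E(\Delta q)&=\sum_k\pi_k(\Delta q_k)^2-\sum_j\pi_j(\Delta U_j)^2\le\sum_k\pi_k\big(2|\Delta U_k||\eta_k|+\eta_k^2\big)\\&\le\sum_k\pi_k\Big(\frac{\rho_k}2(\Delta U_k)^2+\frac{3\eta_k^2}{\rho_k}\Big)\le\frac12\mathcal E(\Delta q)+3\sum_k\frac{\pi_k\eta_k^2}{\rho_k}.\end{aligned}$$

Finally,

$$\sum_k\frac{\pi_k\eta_k^2}{\rho_k}=\sum_k\frac{(u_k')^2(\theta_k-\theta_k')^2}{\gamma_k\bar u_k}\le\sum_k\frac{u_k'(\theta_k-\theta_k')^2}{\gamma_k}\le2D(y,y').$$

The last step uses Lemma 1 and the inequality

$$\phi_k(s_k)-\phi_k(s_k')-\theta_k'(s_k-s_k')\ge\frac{(\theta_k-\theta_k')^2}{2\gamma_k},$$

which holds for convex functions with $\gamma_k$-Lipschitz derivative. This proves (4.5). □

Lemmas 3–5 complete the proof of Theorem 1(a).

### 4.2 Gates with several arguments

Now the circuit is arbitrary, $L\ge\Lambda_m$, and both $j$ and $k$ denote gates. Define a pair of dual norms and the seminorm by

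$$|\xi|_G=\max_k\frac{\|\xi_{[k]}\|_\infty}{G_k},\qquad|p|_*=\sum_kG_k\|p_{[k]}\|_1,\qquad\|\xi\|_\circ=d\sqrt L\,|\xi|_G.$$

**Procedure Move$(h)$.** If $h=0$, do nothing. Otherwise process the gates in order. For each $a\in I_k$, draw a variable $i$ and a gate $j$ with probabilities

$$\Pr(i)=\frac12\Big(\frac{(c_a^{(i)})^2}{\|c_a\|^2}+\frac{(h^{(i)})^2}{\|h\|^2}\Big),\qquad\Pr(j)=\frac{w_{aj}G_j}{\sum_lw_{al}G_l}.$$

Set

$$\Delta s_a=\frac{c_a^{(i)}h^{(i)}}{\Pr(i)}+\frac{w_{aj}\Delta z_j}{\Pr(j)}.$$

The first term is omitted if $c_a=0$, and the second if all $w_{aj}$ vanish. Then recompute $z_k$ and record its change $\Delta z_k$.

**Procedure Grad.** Compute $Z=\sum_ku_k^0G_k\|\theta_{[k]}-\theta_{[k]}^0\|_1$. If $Z=0$, return $\nabla f(x_0)$. Otherwise choose an argument $a_0$, giving each $a\in I_k$ the probability $u_k^0G_k|\theta_a-\theta_a^0|/Z$. Start the following walk from $a_0$. At an argument $a\in I_k$:

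- with probability $\|c_a\|/G_k$, stop with $W=c_a/\|c_a\|$;
- with probability $w_{aj}G_j\theta_{a'}/G_k$, go to $a'\in I_j$;
- with the remaining probability, stop with $W=0$.

Return $\hat g=\nabla f(x_0)+Z\operatorname{sgn}(\theta_{a_0}-\theta_{a_0}^0)W$.

The walk draws first $j$ and then $a'$, and it visits each gate at most once. So both procedures cost $O(N)$ after $O(M)$ preprocessing.

**Lemma 6.** *Properties (P1)–(P3) hold with $\omega=32d^2\ln(2N)$.*

**Proof.** *(P1).* By (2.2) and (2.3),

$$u_k\gamma_kG_k^2\le u_k\Lambda_k-\sum_{a\in I_k}p_a\sum_jw_{aj}\Lambda_j.$$

Summing over $k$ and using (2.5), we get $\sum_ku_k\gamma_kG_k^2\le\Lambda_m\le L$.

Let $d_k$ be the largest number of gates on a path ending at $k$. Since $|\Delta z_j|\le\|\Delta s_{[j]}\|_\infty$, induction shows that

$$\|\Delta s_{[k]}\|_\infty\le G_k\big(\|\Delta x\|+d_k|\Delta\xi|_G\big).$$

Now (P1) follows from Lemma 1.

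*(P2).* Each $\Delta s_a$ is a conditionally unbiased estimate of $\langle c_a,h\rangle+\sum_jw_{aj}\Delta z_j$. Hence $\Delta\xi$ has zero mean. Note that $\Pr(i)\ge|c_a^{(i)}h^{(i)}|/(\|c_a\|\|h\|)$. By induction, $|\Delta s_a|\le G_k\|h\|$ for every outcome, so $|\Delta\xi|_G\le2\|h\|$.

For $\kappa\ge2$, vector martingale differences satisfy the standard inequality $E\|\sum_t\eta_t\|_\kappa^2\le(\kappa-1)\sum_tE\|\eta_t\|_\kappa^2$. Take $\kappa=2\ln(2N)$, for which $\|\cdot\|_\infty^2\le\|\cdot\|_\kappa^2\le3\|\cdot\|_\infty^2$ in dimension at most $N$. We obtain

$$E|\xi_t-\xi_r|_G^2\le24\ln(2N)\sum_{\tau=r}^{t-1}E\|h_\tau\|^2.$$

*(P3).* All gradients of $s_a$ and $z_j$ below are taken at $y$. We have

$$\nabla_xs_a=c_a+\sum_jw_{aj}\nabla_xz_j,\qquad\nabla_xz_j=\sum_{a\in I_j}\theta_a\nabla_xs_a.$$

By induction, the walk from $a\in I_k$ has $EW=\nabla_xs_a/G_k$. Next, multiply the first relation by $p_a^0$ and sum over $a$. This gives $\sum_ap_a^0\nabla_xs_a=\nabla f(x_0)+\sum_{j<m}u_j^0\nabla_xz_j$, which is the same as

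$$\nabla_x\Phi(y)-\nabla f(x_0)=\sum_k\sum_{a\in I_k}u_k^0(\theta_a-\theta_a^0)\nabla_xs_a.\tag{4.6}$$

Thus $\hat g$ is unbiased, and its variance is at most $Z^2$.

For $a\in I_k$, we have $u_k^0(\theta_a-\theta_a^0)=(p_a-p_a^0)-(u_k-u_k^0)\theta_a$. Moreover, $\sum_jG_j|u_j-u_j^0|\le|p-p^0|_*$ by (2.3) and (2.5). Hence $Z\le2|p-p^0|_*$.

By (P1), for every $\eta$,

$$0\le D\big(y+(0,\eta),y'\big)\le D(y,y')+\langle p-p',\eta\rangle+Ld^2|\eta|_G^2.$$

Minimizing in $\eta$ gives $|p-p'|_*^2\le4Ld^2D(y,y')$. The same holds with $y_0$ in place of $y$. Therefore $Z^2\le32Ld^2[D(y,y')+D(y_0,y')]$. □

This completes the proof of Theorem 1(b).

## 5 Examples of applications

### 5.1 Dense layers

A fair comparison with FGM requires that the constant $\lambda_{\max}(H)$ is not inflated. Fix the coefficients $c_k,w_{kj}$ and the numbers $\gamma_k$ of a scalar circuit. Let $L^*$ be the smallest Lipschitz constant of $\nabla f$ that is valid for all constant terms $b_k$ and all gates satisfying (2.2). Define the coordinate constants $L_i^*$ in the same way.

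**Proposition 1.** *If all $c_k\ge0$, then $L^*=\lambda_{\max}(H)$. If the signs of $c_k$ are arbitrary, but each gate is fed either only by variables or only by gates, then*

$$\lambda_{\max}(H)\le4\sum_{i=1}^nL_i^*\le4nL^*.$$

**Proof.** Lemma 3 gives $L^*\le\lambda_{\max}(H)$.

Take the gates with $\phi_k'(s)=\min\{1,\max\{0,\gamma_ks\}\}$. Choosing the terms $b_k$ one after another, we can give the slopes $\theta_k$ at $x=0$ any values in $(0,1)$. Then $f$ is a polynomial near zero, and by Lemma 1,

$$\nabla^2f(0)=\sum_k\gamma_ku_k\nabla s_k\nabla s_k^T.$$

If all $c_k\ge0$ and all slopes tend to one, this matrix tends to $H$. This proves the first claim.

For the second claim, fix $i$. Let the slopes of the gates with $c_k^{(i)}<0$ tend to zero, and all other slopes tend to one. The former gates have no gates among their predecessors, so $u_k\to\bar u_k$ for all $k$. Denote the limit of $|\nabla_is_k|$ by $J_k^+$. Define $J_k^-$ in the same way, with the sign reversed.

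Then $J_k^++J_k^-\ge J_k^{(i)}$. Hence

$$2L_i^*\ge\sum_k\gamma_k\bar u_k\big[(J_k^+)^2+(J_k^-)^2\big]\ge\tfrac12H_{ii}.$$

It remains to use $\lambda_{\max}(H)\le\sum_iH_{ii}$ and $L_i^*\le L^*$. □

Consider $d$ dense layers of $n$ scalar gates, followed by a sum. Only the first layer reads the variables, and only its weights may be negative. Function (1.1) has this form with two layers, provided that $\phi$ satisfies (2.2). Here $N=\Theta(dn)$ and $M=\Theta(dn^2)$. Apart from an additive term $\tilde O(dn^2)$, the bounds are as follows.

| Method | First layer | Operations |
|---|---|---|
| FGM | arbitrary | $O\big(dn^2R\sqrt{L^*/\epsilon}\big)$ |
| Method (3.7) | arbitrary | $\tilde O\big(dn\cdot R\sqrt{n\sum_iL_i^*/\epsilon}\big)$ |
| Method (3.7) | nonnegative | $\tilde O\big(dn^{3/2}R\sqrt{L^*/\epsilon}\big)$ |

The second line is what the coordinate method of [12] would cost if a partial derivative took $O(n)$ operations per layer. Up to logarithms, it never exceeds the first line, and the third line is $\sqrt n$ times smaller than the first. So both conclusions that [20] draws for one matrix have counterparts at every depth.

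### 5.2 Nested smoothing

The smoothing technique [18] can be applied gate by gate.

**Corollary 1.** *Let $f$ be given by (2.1), with $w_{aj}\ge0$ and the nonsmooth gates $z_k=\max_{a\in I_k}s_a$. Suppose that $f+\Psi$ has a minimizer within distance $R$ of $x_0$. Then an $\epsilon$-solution can be found in*

$$\tilde O\Big(M+d^2\sqrt{MN}\,\frac{G_mR}\epsilon\Big)$$

*expected operations. If instead every gate is $z_k=\max\{s_k,0\}$ or $z_k=s_k$, the factor $d^2$ can be replaced by $d$.*

**Proof.** Put $\mu=\epsilon/(2dG_m\ln N)$ and $\mu_k=\mu G_k$. Replace each maximum by $\mu_k\ln\sum_a\exp(s_a/\mu_k)$ in the first case, and by $\mu_k\ln(1+\exp(s_k/\mu_k))$ in the second. Then (2.2) holds with $\gamma_k=1/\mu_k$.

By induction, $z_k$ increases by at most $d_k\mu G_k\ln N$, and $\Lambda_k\le d_kG_k/\mu$. Thus the approximation error is at most $\epsilon/2$, and $\Lambda_m\le2d^2G_m^2\ln N/\epsilon$. Apply Theorem 1(b), or Theorem 1(a) in the second case, with accuracy $\epsilon/2$ and with $x$ equal to the minimizer of the original problem. □

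On the same approximation, FGM needs $\tilde O(M+dM\,G_mR/\epsilon)$ operations. For a single maximum, Corollary 1 recovers, up to logarithms, the bound of [5] for games between a Euclidean ball and a simplex.

For a nested example, take a finite-horizon Markov decision process with $S$ states, dense transition matrices, and rewards that are affine in $n\le S$ parameters. Its optimal value is a circuit of the first kind, and such functions arise as Lagrangian duals of constrained decision problems. Here $M/N=\Theta(S)$, and $d$ is of the order of the horizon. Up to logarithms, the ratio of the main term for FGM to ours is $\sqrt S/d$.

We close with the limitations of these results.

- All comparisons are between worst-case upper bounds. We prove no lower bound on running time, our constants are large, and we have not run experiments.
- We recover the quantity $\sqrt{n\sum_iL_i}$ of [12]. The quantity $\sum_i\sqrt{L_i}$ of [20] is smaller when the constants $L_i$ differ widely, and we do not know whether it is attainable for nested problems.
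- We do not know whether the factor $d$ in Theorem 1(b) can be made logarithmic, as it is for scalar gates.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML* (2016).

[2] B. Amos, L. Xu, and J.Z. Kolter. Input convex neural networks. *ICML* (2017).

[3] M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, **91** (2013).

[4] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NIPS* (2016).

[5] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS* (2019).

[6] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. *FOCS* (2020).

[7] J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML* (2018).

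[8] W. Cong, M. Ramezani, and M. Mahdavi. On the importance of sampling in training GCNs: tighter analysis and variance reduction. arXiv preprint (2021).

[9] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. *NeurIPS* (2024).

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS* (2013).

[11] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML* (2002).

[12] Y.T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS* (2013).

[13] K.Y. Levy. $\mu^2$-SGD: stable stochastic optimization via a double momentum mechanism. arXiv preprint (2023).

[14] X. Lian, M. Wang, and J. Liu. Finite-sum composition optimization via variance reduced gradient descent. *AISTATS* (2017).

[15] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS* (2015).

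[16] A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. *ICML* (2018).

[17] R.D.C. Monteiro and B.F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, **23** (2013).

[18] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, **103** (2005).

[19] Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*, **165** (2015).

[20] Yu. Nesterov and S. Stich. Efficiency of accelerated coordinate descent method on structured optimization problems. CORE Discussion Paper 2016/03 (2016).

[21] L.M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML* (2017).

[22] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076 (2020).
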